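\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\rankL}{\mathrm{rank_L}}
\newcommand{\rankR}{\mathrm{rank_R}}
\newcommand{\mL}{m_{\mathrm{L}}}
\newcommand{\mR}{m_{\mathrm{R}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the rank theorem for quaternion Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flores, Flamant and Le Bihan recently determined the left and right ranks of a quaternion Hankel matrix and showed that they coincide.
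This paper gives a short, self-contained proof of both results, valid over any division ring.
We alternately append a row and delete a column, and observe that one quantity stays constant.
Evaluating it on two empty matrices shows that the shortest left and right linear recurrence relations of the generating sequence have the same order, and gives the rank formula at the same time.
The proof uses neither infinite Hankel matrices nor Kronecker's theorem, and has no case analysis.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Hankel matrices turn questions about linear recurrence relations (LRRs) into questions about rank, which explains their role in system theory and in the analysis of time series \cite{gillard}.
A sequence $\bfh=[h_1,\ldots,h_N]$ with entries in a ring $\bbK$ generates one Hankel matrix
\begin{equation}\label{eq:hankel}
\bfH=\begin{bmatrix}
h_1 & h_2 & \cdots & h_G\\
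h_2 & h_3 & \cdots & h_{G+1}\\
\vdots & \vdots & & \vdots\\
h_F & h_{F+1} & \cdots & h_N
\end{bmatrix}
\end{equation}
for each pair of positive integers with $F+G=N+1$.
Over a field, a single number governs the ranks of all these matrices.

\begin{theorem}[see {\cite[Theorem~4]{alpin}}]\label{thm:field}
Let $\bbK$ be a field and let $m$ be the smallest order of an LRR satisfied by $\bfh$.
Then $\rank(\bfH)=\min(F,G,m,F+G-m)$.
\end{theorem}

Other forms of this classical result appear in \cite{heinig,gillard}.
Over the quaternions $\bbH$, a matrix has a left rank and a right rank, which may differ \cite{zhang}.
Flores, Flamant and Le Bihan proved that each of them obeys the formula of Theorem~\ref{thm:field}, with $m$ replaced by its left or right version \cite[Theorem~14]{ffl}.
They also proved that these two versions agree, so that the two ranks of a Hankel matrix are equal \cite[Corollary~13 and Theorem~15]{ffl}.
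Theirs is the only proof for quaternions that we know of.
Following Al'pin \cite{alpin}, it describes the infinite Hankel matrices of finite rank, establishes a quaternion Kronecker theorem, constructs an infinite extension of $\bfH$ of least rank, and then treats three cases according to the position of $m$ relative to $F$ and $G$.

This paper derives the same results directly from the definition of an LRR, over an arbitrary division ring (Theorem~\ref{thm:main}).
Theorem~\ref{thm:field} is not used, and is recovered as a special case.
The ingredients have commutative precedents.
Counting rank increments along the boundary of a partially specified Hankel matrix goes back to the partial realization theory of Kalman \cite{kalman} and Tether \cite{tether}, and the same count appears in minimal rank completion \cite{woerdeman}.
Dwivedi and Grinberg \cite[Section~2]{dwivedi} compare Hankel matrices of adjacent shapes over a field, through rank inequalities proved by induction.
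Our observation is that, for one and the same rank function, the column increments are determined by left LRRs and the row increments by right LRRs.
Adding them up gives both the rank formula and the left--right symmetry.

Section~\ref{sec:prelim} recalls the two notions of rank.
Section~\ref{sec:main} contains the proof, and Section~\ref{sec:discussion} relates it to two classical formulas.

\section{Preliminaries}\label{sec:prelim}

From now on, $\bbK$ is any division ring, the main example being $\bbK=\bbH$.
For a matrix $\bfA$ over $\bbK$, we write $\rankL(\bfA)$ for the dimension of the left span of its columns and $\rankR(\bfA)$ for the dimension of their right span.
Empty sums are zero, and a matrix with no rows or no columns has both ranks equal to $0$.
We write $\bfA^\T$ for the transpose, without conjugation.
The symbol $\mathbf{1}_{a<b}$ equals $1$ if $a<b$ and $0$ otherwise.

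We need the textbook equality of row rank and column rank, whose usual proof is included for completeness.

\begin{lemma}\label{lem:rowcol}
For any matrix $\bfA$ over $\bbK$, one has $\rankL(\bfA)=\rankR(\bfA^\T)$.
That is, $\rankL(\bfA)$ is the dimension of the right span of the rows of $\bfA$.
\end{lemma}

\begin{proof}
Let $s=\rankL(\bfA)$.
Expanding the columns of $\bfA$ in a basis $[b_{i1}]_i,\ldots,[b_{is}]_i$ of their left span gives $a_{ij}=\sum_{k=1}^s c_{jk}b_{ik}$.
Hence every row of $\bfA$ is a right linear combination of $[c_{j1}]_j,\ldots,[c_{js}]_j$, so $\rankR(\bfA^\T)\le\rankL(\bfA)$.
The same argument for $\bfA^\T$, with left and right exchanged, gives the reverse inequality.
\end{proof}

\section{The left and right ranks of Hankel matrices over a division ring}\label{sec:main}

Fix a sequence $\bfh=[h_1,\ldots,h_N]$ in $\bbK$, with $N\ge1$.

\begin{definition}\label{def:m}
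Let $0\le s\le N$.
The sequence $\bfh$ satisfies a left LRR of order $s$ if there are $\alpha_1,\ldots,\alpha_s\in\bbK$, possibly zero, such that
\begin{equation}\label{eq:lrr}
h_{i+s}=\sum_{j=1}^{s}\alpha_j\,h_{i+j-1}\qquad\text{for }1\le i\le N-s.
\end{equation}
A right LRR is defined in the same way, with the products $h_{i+j-1}\,\alpha_j$.
The smallest orders of a left and of a right LRR satisfied by $\bfh$ are denoted by $\mL$ and $\mR$.
\end{definition}

Condition \eqref{eq:lrr} is vacuous for $s=N$, so $\mL$ and $\mR$ exist and are at most $N$.

\begin{remark}
These are the numbers of \cite[Definition~11]{ffl}.
That definition uses the triangular table whose $n$-th column is $(h_n,\ldots,h_N)$.
It takes $\mL$ to be the number of columns before the first one that is a left linear combination of its predecessors cut to its length, and $\mL=N$ if there is no such column.
Column $s+1$ is such a combination exactly when \eqref{eq:lrr} has a solution.
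The same applies to $\mR$.
\end{remark}

For integers $p,q\ge0$ with $p+q\le N+1$, put
\[
\bfH_{p,q}=[h_{i+j-1}]_{i,j=1}^{p,q}\in\bbK^{p\times q}
\qquad\text{and}\qquad
r(p,q)=\rankL(\bfH_{p,q}).
\]
Although $r$ involves only the left rank, it detects both $\mL$ and $\mR$.

\begin{lemma}\label{lem:step}
If $p,q\ge0$ and $p+q=N$, then
\[
r(p,q+1)=r(p,q)+\mathbf{1}_{q<\mL}
\qquad\text{and}\qquad
r(p+1,q)=r(p,q)+\mathbf{1}_{p<\mR}.
\]
\end{lemma}

\begin{proof}
Replacing $i$ by $i+1$ in \eqref{eq:lrr} turns an LRR of order $s<N$ into one of order $s+1$, with coefficients $0,\alpha_1,\ldots,\alpha_s$.
Thus a left LRR of order $s\le N$ exists if and only if $s\ge\mL$, and likewise a right one exists if and only if $s\ge\mR$.

The matrix $\bfH_{p,q+1}$ is $\bfH_{p,q}$ with the column $[h_{i+q}]_{i=1}^{N-q}$ appended.
This column lies in the left span of the other columns exactly when $\bfh$ satisfies a left LRR of order $q$, that is, when $q\ge\mL$.
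This gives the first identity.

The matrix $\bfH_{p+1,q}$ is $\bfH_{p,q}$ with the row $[h_{i+p}]_{i=1}^{N-p}$ appended.
This row lies in the right span of the other rows exactly when $\bfh$ satisfies a right LRR of order $p$, that is, when $p\ge\mR$.
By Lemma~\ref{lem:rowcol}, this gives the second identity.
\end{proof}

We can now prove the main result.
For $\bbK=\bbH$, it consists of Corollary~13, Theorem~14 and Theorem~15 of \cite{ffl}.

\begin{theorem}\label{thm:main}
Let $\bbK$ be a division ring and let $\bfH\in\bbK^{F\times G}$ be the Hankel matrix \eqref{eq:hankel}.
Then $\mL=\mR$ and, with $m$ denoting this common value,
\[
\rankL(\bfH)=\rankR(\bfH)=\min(F,G,m,F+G-m).
\]
\end{theorem}

\begin{proof}
Set
\[
d(p,q)=\min(p,\mR)+\min(q,\mL)-r(p,q).
\]
Since $\min(a+1,b)=\min(a,b)+\mathbf{1}_{a<b}$ for all integers $a,b$, Lemma~\ref{lem:step} says that $d(p,q+1)=d(p,q)=d(p+1,q)$ whenever $p+q=N$.
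The matrices $\bfH_{0,N+1}$ and $\bfH_{N+1,0}$ are empty, so
\[
\mL=d(0,N+1)=d(1,N)=\cdots=d(N,1)=d(N+1,0)=\mR.
\]
One term of this chain is $d(F,G)$.
It therefore equals $m$, which means that
\[
\rankL(\bfH)=r(F,G)=\min(F,m)+\min(G,m)-m=\min(F,G,m,F+G-m).
\]
The term $d(G,F)$ gives the same value for $r(G,F)$.
Since $\bfH_{G,F}^\T=\bfH$, Lemma~\ref{lem:rowcol} shows that $r(G,F)=\rankR(\bfH)$.
\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{The rank plateau}
Put $S=\min(m,N+1-m)$.
This integer depends only on $\bfh$, and $S\le\lfloor (F+G)/2\rfloor$.
Theorem~\ref{thm:main} then reads $\rankL(\bfH)=\rankR(\bfH)=\min(F,G,S)$, which is the form familiar for real and complex matrices \cite[Lemma~3.1]{gillard}.
As $F$ grows with $N$ fixed, the rank rises to $S$, stays there, and falls again.
Lemma~\ref{lem:step} accounts for this shape: passing from $\bfH_{p,q+1}$ to $\bfH_{p+1,q}$ changes the rank by $\mathbf{1}_{p<m}-\mathbf{1}_{q<m}$.

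\paragraph{Relation to partial realizations}
Summing each identity of Lemma~\ref{lem:step} over all $p,q\ge0$ with $p+q=N$ gives
\[
\mL=\sum_{p+q=N+1}r(p,q)-\sum_{p+q=N}r(p,q)=\mR.
\]
Over a field, the middle expression is the formula of Kalman and Tether for the dimension of a minimal partial realization \cite{kalman,tether}.
Over a division ring, it explains the left--right symmetry.
On the way from $\bfH_{0,N+1}$ to $\bfH_{N+1,0}$, an appended row raises the left rank $\mR$ times and a deleted column lowers it $\mL$ times.
The rank starts and ends at zero, so the two counts agree.

\end{document}
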